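# Sharpness Alone: An Exact Escape Law for Federated Averaging and Momentum in Nearly Interpolating Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimizers are often credited with selecting flat minima, but the supporting escape-time formulas come from a diffusion approximation and depend on the barrier and the escape path. We prove a law that involves neither. We study the discrete algorithms on nonlinearly parametrized least squares with Gaussian features and Gaussian label noise of size $\delta$, in fixed dimension. As the learning rate $\eta$ and $\delta$ tend to zero, the time to leave an isolated, nondegenerate zero of the loss satisfies

$$\log\tau=\Big(\frac{\omega}{2}+o(1)\Big)\frac{B}{\eta\lambda_{\max}}\log\frac1\delta,\qquad \omega\log\omega=\omega+1,\quad \omega\approx3.591 .$$

Here $B$ is the batch size and $\lambda_{\max}$ is the top Hessian eigenvalue at the minimum. The law holds for one-step FedAvg, for FedAvgM, and for every scalar adaptive momentum that gives each update total weight one and is bounded away from one. An even number of local steps in FedAvg changes only the constant, which we compute. On periodic landscapes with a full-rank Jacobian, these methods spend almost all their time at the flattest global minima, whatever the barriers. The one-step law extends to small neighborhoods of isolated local minimizers of the Hessian trace on a manifold of minima. For parameter-wise momentum we determine the exponent up to a constant factor. For FedAdamom itself, this requires an isolated minimum and a very large batch.

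## 1. Introduction

The case for adaptive momentum rests on escape times. FedAdamom [1], like its centralized predecessor Adai [3], is designed to keep the preference for flat minima attributed to SGD. The evidence is a formula of the form $\log\tau\approx2B\Delta f/(\eta H_e)$, where $\Delta f$ is the barrier height and $H_e$ is the curvature in the escape direction [2]. Its derivation replaces the algorithm by a diffusion and leaves a path-dependent parameter undetermined.

Rigorous theory does not turn this formula into a selection rule. At a fixed noise level, the escape exponent of SGD is an action integral over the whole escape path [4, 5], so the Hessian at a minimum does not determine it. This leaves a basic question: **is there a regime in which the actual algorithm chooses among distant minima by their flatness alone?**

We show that there is. When the model nearly interpolates the data, gradient noise shrinks with the residual. An escaping run must enlarge the residual from order $\delta$ to order one, and all but a bounded number of these scales lie where the loss is quadratic. The cost of the rest of the landscape is then of lower order.

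Our contributions, all for Gaussian features and small $\eta$ and $\delta$, are as follows.

- **An exact escape law.** We determine the exponent for FedAvg, FedAvgM and a class of scalar adaptive momentum rules (Theorem 1). Escape is achieved by a sequence of overshoots, each multiplying the residual by $-\omega$. The diffusion approximation gives the wrong constant.
- **Overparametrized minima.** The same exponent governs isolated local minimizers of the Hessian trace on a manifold of minima. The trace holds the iterate in place, and the top eigenvalue sets how long it stays.
- **Parameter-wise momentum.** If each update has total weight one, arbitrary coordinate-wise adaptation changes the exponent by a factor of at most $2\omega$. FedAdamom obeys a weaker two-sided bound at isolated minima and large batch size (Theorem 2).
- **Local steps.** With $s$ clients and an even number $K$ of local steps, the exponent at an isolated minimum grows like $s^{1/K}$ (Theorem 3). With one step it grows like $s$, so the reduction to $K=1$ in [1] does lose generality.
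- **Global selection.** On periodic landscapes with a full-rank Jacobian, the methods with exact exponents concentrate on the zeros with the smallest top eigenvalue (Theorem 4).

## 2. Related Work

**Escape from minima.** The diffusion theory of [2] underlies [3] and [1]. Azizian et al. [4, 5] give rigorous large-deviation exponents for SGD with fixed, nondegenerate noise. The closest work to ours is Mori et al. [6]. From an approximate diffusion, they predict an escape rate that is a power of the loss ratio, with exponent proportional to batch size over learning rate times curvature. The idea of a logarithmic barrier is theirs. Wojtowytsch [7] analyzes a continuous-time model whose noise scales with the loss. To our knowledge, no earlier work gives the exact exponent for the discrete algorithm or the resulting global selection rule.

**Multiplicative noise.** Power laws for random linear recursions go back to Kesten [8], and their first-passage times are studied in [10]. Moment exponents describe excursions from equilibria of stochastic flows [11]. For SGD on quadratics, Gürbüzbalaban et al. [9] characterize the tail index implicitly. Linear stability [12] and large deviations of loss spikes [13] concern the same overshoot mechanism. We obtain an explicit exponent for anisotropic Hessians, and allow nonlinear landscapes and history-dependent momentum.

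**Label noise.** Along a manifold of minima, label noise drives SGD toward local minimizers of the Hessian trace [14, 15, 16]. We rederive this drift in the form we need and determine when such a minimizer is left.

**Techniques.** Our auxiliary iterate is the one used in error feedback [17]. The norm in Lemma 1 is modeled on the extremal norms of Rota and Strang [18].

## 3. Preliminaries

**Model.** Let $\varphi:\mathbb R^d\to\mathbb R^n$ be smooth, with Jacobian $J$. A sample $(u,\xi)\sim\mathcal N(0,I_{n+1})$ has loss $\frac12(\langle u,\varphi(x)\rangle-\delta\xi)^2$. This is regression with features $u$ and label noise $\delta\xi$, where $\varphi(x)$ is the error of the end-to-end predictor. Put

$$f=\tfrac12|\varphi|^2,\qquad \mathcal Z=\varphi^{-1}(0),\qquad H=J^\top J,\qquad \lambda(x)=\lambda_{\max}(H(x)).$$

A batch of $B$ fresh samples gives the update

$$\Delta(x)=-\frac1B\sum_{i=1}^B\big(\langle u_i,\varphi(x)\rangle-\delta\xi_i\big)J(x)^\top u_i . \tag{1}$$

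On $\mathcal Z$, the matrix $H$ is the Hessian of $f$ and the update has covariance $\delta^2H/B$. The noise hypothesis of [1, 2, 3] therefore holds exactly there.

**Algorithms.** Fix $\epsilon\in(0,1)$. With one local step, the server receives $\Delta_t=\Delta(x_t)$, and $B$ counts the samples of all participating clients.

*Conservative momentum* is the recursion

$$z_{t+1}=z_t+\eta\Delta_t,\qquad x_{t+1}=x_t+\gamma_t\odot(z_{t+1}-x_t),\qquad z_0=x_0. \tag{2}$$

The gate $\gamma_t$ is a scalar in $[\epsilon,1]$ or a vector in $[\epsilon,1]^d$. It may depend arbitrarily on the history, including $\Delta_t$. The choice $\gamma_t=1$ is FedAvg [19]. The choice $\gamma_t=1-\beta$ is FedAvgM [20] with $m_t=\beta m_{t-1}+(1-\beta)\Delta_t$.

*FedAdamom*, with the averaging and clipping conventions of [3], is

$$\begin{aligned}v_t&=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,&\gamma_t&=\operatorname{clip}(v_t/\bar v_t,\epsilon,1),\\ m_t&=(1-\gamma_t)\odot m_{t-1}+\gamma_t\odot\Delta_t,&x_{t+1}&=x_t+\eta m_t.\end{aligned}\tag{3}$$

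Here $\beta_2\in(0,1)$, $\bar v_t$ is the mean of the coordinates of $v_t$, and $\gamma_t=1$ if $\bar v_t=0$. Unlike (2), this rule need not give an update total weight one.

In *FedAvg with $K$ local steps*, each of $s$ clients starts at $x_t$ and takes $K$ steps $x\leftarrow x+\eta\Delta(x)$, each with its own batch of size $B$. The server averages the results.

**Assumption 1.** The point $a$ lies in $\mathcal Z$, and $J$ has constant rank $k\ge1$ near $a$. If $k=d$, we call $a$ *isolated*. If $k<d$, then $\mathcal Z$ is a manifold near $a$. In that case we require $a$ to be a strict local minimizer, and an isolated critical point, of $\operatorname{tr}H$ restricted to $\mathcal Z$.

**Assumption 2.** The valley $D$ is a bounded open set containing $a$, and $J\ne0$ on $\overline D$.

Start at $a$ with zero momentum. Let $\tau$ be the first round with $x_t\notin D$, and let $\lambda_D=\min\{\lambda(x):x\in\mathcal Z\cap\overline D\}$. All limits are taken as $(\eta,\delta)\to(0,0)$, in any manner, with the other parameters fixed.

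**Definition 1.** A method has *escape constants* $(c_-,c_+)$ if, for every $\vartheta>0$, with probability tending to one,

$$\frac{c_--\vartheta}{\lambda(a)}\le\frac{\eta\log\tau}{B\log(1/\delta)}\le\frac{c_++\vartheta}{\lambda_D},$$

and the same bounds eventually hold with $\mathbb E\tau$ in place of $\tau$.

If $a$ is the only zero in $\overline D$, then $\lambda_D=\lambda(a)$. On a manifold of zeros, $\lambda_D\to\lambda(a)$ as $D$ shrinks to $a$.

## 4. Escape Times and Minima Selection

### 4.1. Escape from a minimum

Let $\omega\approx3.591$ be the solution of $\omega\log\omega=\omega+1$.

**Theorem 1.** *Under Assumptions 1 and 2, conservative momentum has escape constants $(\omega/2,\omega/2)$ with scalar gates and $(1/4,\omega/2)$ with coordinate-wise gates. The convergence is uniform over gate rules.*

The constant has a simple origin. A single feature vector of squared length $yB/(\eta\lambda)$ in the sharpest direction multiplies the residual by $1-y$. Its probability is about $e^{-yB/(2\eta\lambda)}$. The cost per unit of logarithmic growth is therefore proportional to $y/\log(y-1)$, whose minimum is $\omega$, attained at $y=\omega+1$. The main work is to show that nothing else is cheaper.

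For comparison, take $d=n=1$ and $\varphi(x)=\sqrt\lambda\,x$. The update has variance $(2\lambda^2x^2+\lambda\delta^2)/B$. The Kramers exponent of the approximating diffusion is then

$$\int_0^r\frac{2B\lambda x\,dx}{\eta(2\lambda^2x^2+\lambda\delta^2)}=\frac B{\eta\lambda}\big(\log(1/\delta)+O(1)\big).$$

This gives the constant $1$, whereas the algorithm has $\omega/2\approx1.796$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $a$ is isolated and*

$$B\ge10^5\,\frac{\operatorname{tr}H(a)}{\epsilon^2\lambda_{\min}(H(a))}. \tag{4}$$

*Then FedAdamom has escape constants $(\epsilon^2/1600,\ \omega/2)$.*

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $a$ is isolated and $K$ is even. Then FedAvg with $K$ local steps and $s$ clients has escape constants $c_-=c_+=\omega_{K,s}/2$, where*

$$\omega_{K,s}=\inf_{y>2}\frac{Ky}{\log\big(1+((y-1)^K-1)/s\big)} .$$

We have $s^{1/K}\le\omega_{K,s}\le K(1+(es)^{1/K})$. The first bound follows from $\log(1+t^K)\le Kt$, and the second from the choice $y=1+(es)^{1/K}$. With one local step, Theorem 1 applied to the total batch $sB$ gives $s\omega$ instead.

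### 4.2. Global selection

**Theorem 4.** *Let $\varphi$ be $\mathbb Z^d$-periodic, and view the iterates on the torus. Suppose that $J$ has rank $d$ everywhere and $\mathcal Z\ne\emptyset$. Let $\lambda_*=\min_{\mathcal Z}\lambda$. Take any method of Theorems 1–3, with its constants $(c_-,c_+)$. For FedAdamom, assume (4) at some zero attaining $\lambda_*$. Put*

$$\mathcal Z_*=\{a\in\mathcal Z:\lambda(a)\le(c_+/c_-)\lambda_*\}.$$

*Then, for every $r>0$ and every initial point,*

$$\lim_{(\eta,\delta)\to(0,0)}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(\operatorname{dist}(x_t,\mathcal Z_*)>r\big)=0 .$$

For FedAvg with $K=1$ or $K$ even, for FedAvgM, and for scalar conservative momentum, $\mathcal Z_*$ is exactly the set of flattest global minima. There is no condition on barrier heights, saddle points or local minima of positive loss.

## 5. Conclusion

In nearly interpolating Gaussian regression, flat-minima selection holds for the algorithms themselves, and the relevant flatness is the top Hessian eigenvalue. The results have clear limits. The exponent depends on the Gaussian tails of the features, and the dimension is fixed. Theorem 2 is only qualitative at practical values of $\epsilon$. We do not determine the exact constant for parameter-wise momentum or for odd $K\ge3$. We make no claim about FedAdam, saddle escape or test error.

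## A. Confinement

Throughout, $\mathcal F_t$ is the history before round $t$, and $Y$ is the sum of $|u_i|^2+\xi_i^2$ over the samples of that round. Thus $\mathbb Ee^{cY}<\infty$ for $c<1/2$. We write $\hat X=X/|X|$ and let $B_r$ be the ball of radius $r$ about $a$. The *pending displacement* $p_t$ is $z_t-x_t$ for (2), $\eta m_{t-1}$ for (3), and $0$ for FedAvg with local steps.

**Proposition 1.** *In the setting of Theorem 1, 2 or 3, let $A_1<c_-B/\lambda(a)$ and let $r$ be sufficiently small. With probability tending to one, $x_t\in B_r$ for all $t\le\delta^{-A_1/\eta}$. If $a$ is isolated, this holds uniformly over initial states with $|x_0-a|+|p_0|\le c(r)$, for some $c(r)>0$.*

In this section $J_a=J(a)$, $H_a=H(a)$ and $\lambda=\lambda(a)$. We choose $A>A_1$ that is still below $c_-B/\lambda$ (equal to it for FedAdamom) and put $\alpha=A/\eta$. For a batch, let

$$b_i=J_a^\top u_i,\qquad M=\frac\eta B\sum_ib_ib_i^\top .$$

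### A.1. A norm that momentum cannot increase

**Lemma 1.** *Let $c=1/\omega$ for scalar gates and $c=2$ for coordinate-wise gates. For $\theta\in(0,1/4]$ there is a norm $N(X,Z)$ on $\mathbb R^d\times\mathbb R^d$, equivalent to $|X|+|Z|$ uniformly in $\theta$, such that:*

1. *$N(X,Z-MX)\le e^{(c+4\theta)\operatorname{tr}M}N(X,Z)$ for every $M\succeq0$.*
2. *$N(X+\gamma\odot(Z-X),Z)\le N(X,Z)-\epsilon\theta|X-Z|$ for every admissible gate $\gamma$.*
3. *$N(X,Z)=|Z|+\theta|X-Z|$ whenever $|X-Z|\le\theta|Z|$.*

*Proof.* For coordinate-wise gates, take $N=\max(|Z|,|X-Z|)+\theta|X-Z|$. Properties 2 and 3 are immediate. Property 1 follows from $|MX|\le2N\operatorname{tr}M$.

For scalar gates, take $N=N_0+\theta|X-Z|$, where

$$N_0(X,Z)=\sup_{M\succeq0}|Z-MX|\,e^{-(1/\omega+\theta)\operatorname{tr}M}.$$

The choices $M=0$ and $M=\hat X\hat X^\top$ give $|Z|\le N_0$ and $|X-Z|\le2N_0$. Also $N_0\le|Z|+C|X|$. This proves the equivalence of norms.

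The positive semidefinite cone is closed under addition, so $N_0(X,Z-MX)\le e^{(1/\omega+\theta)\operatorname{tr}M}N_0(X,Z)$. Together with $|X|\le3N_0$, this gives property 1.

The line $y-1$ is tangent to $e^{y/\omega}$ at $y=\omega+1$. Hence, for $y=\operatorname{tr}M$,

$$\|I-M\|\le\max(1,y-1)\le e^{y/\omega}. \tag{5}$$

If $|X-Z|\le\theta|Z|$, then $|Z-MX|\le(e^{y/\omega}+\theta y)|Z|\le e^{(1/\omega+\theta)y}|Z|$. This proves property 3.

In particular $N(Z,Z)=|Z|$. By convexity, the left side of property 2 is at most $N-\gamma(N-|Z|)\le N-\epsilon\theta|X-Z|$. □

### A.2. The residual under conservative momentum

Let $P=J_a^+J_a$, and put $w(x)=J_a^+\varphi(x)$ on $B_r$. Apply a cutoff to $w(x)-P(x-a)$ to extend $w$ to $\mathbb R^d$, with values in the range of $P$ and with $\|Dw-P\|\le Cr$. By the constant rank theorem, $\varphi=J_aw+O(|w|^2)$ on $B_r$. Define

$$Z_t=w(z_t),\qquad X_t=Z_t-p_t,\qquad N_t=N(X_t,Z_t).$$

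**Lemma 2.** *For suitable $\theta$, all small $r$, and then all small $\eta$, there is $q<1$, independent of $\eta$ and $\delta$, such that whenever $x_t,z_t\in B_r$,*

$$\mathbb E[N_{t+1}^\alpha\mid\mathcal F_t]\le qN_t^\alpha+C(\delta/r)^\alpha . \tag{6}$$

*Proof.* In this proof, $C$ does not depend on $r$ or $\theta$.

**Step 1: linearization.** We have $\varphi(x_t)=J_aX_t+O(rN_t)$, and hence

$$\eta\Delta_t=-MX_t+O\big(\eta Y(rN_t+\delta)\big).$$

Put $Z^+=Z_t-MX_t$. Since $p_{t+1}=(1-\gamma_t)\odot(p_t+\eta\Delta_t)$, for every value of the samples

$$(X_{t+1},Z_{t+1})=\big(X_t+\gamma_t\odot(Z^+-X_t),\,Z^+\big)+O\big(\eta Y(rN_t+\delta)\big).$$

**Step 2: all samples.** Let $R=N_{t+1}/\max(N_t,\delta/r)$. Lemma 1 gives

$$R\le\exp\big((c+4\theta)\operatorname{tr}M+C\eta rY\big).$$

Now $\operatorname{tr}M\le\eta\lambda Y/B$ and $Ac\lambda/B<1/2$. So there is a fixed $c'<1/2$ with $R^\alpha\le e^{c'Y}$ for all small $\theta$ and $r$. This proves (6) when $N_t\le\delta/r$.

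**Step 3: bounded samples.** Let $N_t>\delta/r$ and $Y\le Y_0$.

If $|X_t-Z_t|>\theta|Z_t|/2$, then $|X_t-Z^+|$ is at least a fixed multiple of $N_t$ for small $\eta$. By property 2, $R$ is bounded away from one from above. Thus $R^\alpha\to0$ uniformly.

Otherwise, property 3 applies to both $(X_t,Z_t)$ and $(X_t,Z^+)$. Expanding $|Z^+|$ and using $|Z_t|\ge N_t/2$ gives

$$R\le1-\tfrac12\langle\hat Z_t,M\hat Z_t\rangle+C\eta(\theta+r)Y_0+O(\eta^2).$$

Let $\lambda_+$ be the least positive eigenvalue of $H_a$. Since $Z_t$ lies in the range of $P$,

$$\mathbb E\exp\Big(-\frac A{2B}\sum_i\langle b_i,\hat Z_t\rangle^2\Big)\le(1+A\lambda_+/B)^{-B/2}<1 .$$

Choose $Y_0$ so that $\mathbb E[e^{c'Y};Y>Y_0]$ is small. Then choose $\theta$ and $r$, and finally $\eta$. This gives $\mathbb E[R^\alpha\mid\mathcal F_t]\le q<1$. □

Let $\sigma$ be the first time that $x_t$ or $z_t$ leaves $B_r$. Optional stopping in (6) yields, for any $\rho>0$,

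$$\mathbb P\Big(\max_{t\le T\wedge\sigma}N_t\ge\rho\Big)\le\rho^{-\alpha}\big(N_0^\alpha+CT(\delta/r)^\alpha\big), \tag{7}$$

where $N_0$ now denotes the initial value of $N_t$.

If $a$ is isolated, then $P=I$ and $N_\sigma\ge r/C$. Taking $\rho=r/C$ and $T=\delta^{-A_1/\eta}$ proves Proposition 1 in this case.

### A.3. Motion along a manifold of minima

Let $k<d$. Let $h$ be the restriction of $\operatorname{tr}H-\operatorname{tr}H(a)$ to $\mathcal Z$, and let $\pi$ be the nearest-point projection onto $\mathcal Z$.

**Lemma 3.** *Near $a$, the function $h$ has a smooth extension $G$ with $J\nabla G=O(|\varphi|)$ and $\langle\nabla G,\nabla f\rangle=O(|\varphi|^3)$, and such that on $\mathcal Z$*

$$\operatorname{tr}(H\nabla^2G)=-\tfrac12|\nabla_{\mathcal Z}h|^2 .$$

*Proof.* By constant rank, the local image of $\varphi$ is a manifold. Its tangent space $V$ at $0$ is the range of $J$ at every nearby point of $\mathcal Z$.

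The vector $J\nabla(h\circ\pi)$ vanishes on $\mathcal Z$. Both it and $\varphi$ lie in $V$ up to $O(|\varphi|^2)$. It therefore equals $E\varphi+O(|\varphi|^2)$, for an operator $E$ on $V$ depending smoothly on $\pi(x)$.

The operator $\Gamma=JJ^\top$, evaluated at $\pi(x)$, is positive definite on $V$. Let $\Sigma$ be the symmetric solution of $\Gamma\Sigma+\Sigma\Gamma=-(E+E^\top)$, and put $G=h\circ\pi+\frac12\langle\varphi,\Sigma\varphi\rangle$. Then

$$J\nabla G=\Omega\varphi+O(|\varphi|^2),\qquad\Omega=E+\Gamma\Sigma=-\Omega^\top .$$

The first two claims follow. On $\mathcal Z$, differentiate the $i$-th component of this identity along $\nabla\varphi_i$ and sum over $i$. The result is

$$\tfrac12\langle\nabla\operatorname{tr}H,\nabla G\rangle+\operatorname{tr}(H\nabla^2G)=\operatorname{tr}(\Omega\Gamma)=0 .$$

Since $\nabla G=\nabla_{\mathcal Z}h$ on $\mathcal Z$, the last claim follows. □

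*Proof of Proposition 1 for $k<d$.* Extend $G$ to a smooth function with compact support. Take $r$ so small that $h>0$ and $\nabla_{\mathcal Z}h\neq0$ on $\mathcal Z\cap\overline B_r\setminus\{a\}$. Let $4g$ be the minimum of $h$ at distances between $r/4$ and $r$ from $a$. Constants may now depend on $r$.

Choose $\nu>0$ with $(1-3\nu)A>A_1$, and put $\rho=\delta^{2\nu}$ and $T=\delta^{-A_1/\eta}$. Call a round *moderate* if $Y\le\delta^{-\nu}/\eta$. Stop the process when $N_t>\rho$, when a round is not moderate, or when $|z_t-a|>r/2$. Before stopping, $x_t\in B_r$, and a moderate round has $\eta|\Delta_t|\le C\delta^\nu$.

The first cause of stopping has vanishing probability by time $T$, by (7). The second has probability at most $CTe^{-\delta^{-\nu}/(4\eta)}\to0$. It remains to treat the third.

**Step 1: drift.** Put $\Psi_t=G(z_t)+\chi(|Z_t|^2+|p_t|^2)$, where $\chi>0$ will be small. We have $|p_{t+1}|^2\le(1-\epsilon)|p_t|^2+\eta^2|\Delta_t|^2/\epsilon$. Hence $\Psi_{t+1}-\Psi_t\le Q_t-\chi\epsilon|p_t|^2$, where

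$$Q_t=G(z_{t+1})-G(z_t)+\chi\big(|Z_{t+1}|^2-|Z_t|^2+\eta^2|\Delta_t|^2/\epsilon\big).$$

Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Then $\mathbb E_t\Delta_t=-\nabla f(x_t)$ and $\mathbb E_t\Delta_t\Delta_t^\top=\delta^2H(x_t)/B+O(N_t^2)$. Taylor's formula and Lemma 3 give

$$\begin{aligned}\mathbb E_t[G(z_{t+1})-G(z_t)]\le{}&-\frac{\eta^2\delta^2}{4B}|\nabla_{\mathcal Z}h(\pi(z_t))|^2\\&+C\big(\eta N_t^3+\eta|p_t|N_t+\eta^2N_t^2+\eta^2\delta^2N_t+\eta^3(N_t+\delta)^3\big).\end{aligned}$$

Since $N_t\le\rho$ and $\eta|p_t|N_t\le\eta^{3/2}N_t^2+\eta^{1/2}|p_t|^2$, the second line is $o(\eta N_t^2+\eta^2\delta^2+|p_t|^2)$.

Next, $Dw(z_t)\nabla f(x_t)=H_aX_t+O(rN_t)$, with a constant independent of $r$. For small $r$, this gives

$$\mathbb E_t|Z_{t+1}|^2-|Z_t|^2\le-\eta\lambda_+|Z_t|^2+C\eta|p_t|^2+C\eta^2\delta^2 .$$

If $\Psi_t\ge g$, then $h(\pi(z_t))\ge g/2$, so $|\nabla_{\mathcal Z}h(\pi(z_t))|$ is bounded below. Choosing $\chi$ small, we obtain on this event

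$$\mathbb E_tQ_t-\chi\epsilon|p_t|^2\le-c(\eta^2\delta^2+\eta N_t^2) \tag{8}$$

for some $c>0$.

**Step 2: exponential moment.** Since $|J(x_t)\nabla G(z_t)|\le CN_t$,

$$|Q_t|\le C\eta Y(N_t+\delta)N_t+C\eta^2Y^2(N_t+\delta)^2 .$$

Let $\Lambda=1/(\eta\rho)$. In a moderate round, $\Lambda|Q_t|\le C\delta^\nu Y$. Moreover,

$$\Lambda\,\mathbb E_t\big[Q_t^2e^{C\delta^\nu Y}\big]\le C\rho(\eta N_t^2+\eta^2\delta^2),\qquad\mathbb E_t\big[|Q_t|;\text{not moderate}\big]=o(\eta^2\delta^2).$$

Use $e^x\le1+x+x^2e^{|x|}$ together with (8). When $\Psi_t\ge g$, this shows that

$$\mathbb E_t\big[e^{\Lambda(\Psi_{t+1}-\Psi_t)};\text{moderate}\big]\le1 .$$

When $\Psi_t<g$, a moderate round gives $\Psi_{t+1}\le2g$.

By induction, $e^{\Lambda\Psi_t}$ has expectation at most $(t+1)e^{2\Lambda g}$ on the event that the process has not stopped before $t$ and all earlier rounds were moderate. Stopping for the third cause alone requires $\Psi_t\ge3g$. Its probability by time $T$ is therefore at most $(T+1)^2e^{-\Lambda g}$. This tends to zero, because $\Lambda=\delta^{-2\nu}/\eta\gg\log T$. □

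### A.4. FedAdamom

Let $a$ be isolated and $A=\epsilon^2B/(1600\lambda)$. Define

$$X_t=x_t-a,\qquad e_t=m_{t-1}+H_aX_t,\qquad U_t=|X_t|+\frac{4\eta}\epsilon|e_t| .$$

For small $\eta$, $U_t$ is comparable to $|X_t|+|p_t|$. We prove (6) with $U$ in place of $N$ whenever $x_t\in B_r$. Proposition 1 then follows as in Section A.2.

**Step 1: a pathwise bound.** Let $\zeta=\Delta_t+H_aX_t$ and $e'=m_t+H_aX_t$. For any gates, $|e'|\le(1-\epsilon)|e_t|+|\zeta|$. Also

$$X_{t+1}=(I-\eta H_a)X_t+\eta e',\qquad e_{t+1}=e'+\eta H_a(e'-H_aX_t).$$

Put $\mu=\langle\hat X_t,H_a\hat X_t\rangle$, choosing $\hat X_t$ arbitrarily if $X_t=0$. For small $\eta$ these identities give

$$U_{t+1}\le U_t-\frac{\eta\mu}3|X_t|-2\eta|e_t|+\frac{6\eta}\epsilon|\zeta| . \tag{9}$$

Here $|\zeta|\le W|X_t|+CY(r|X_t|+\delta)$, with $W=|(M/\eta-H_a)\hat X_t|$.

**Step 2: the noise.** Condition on the standard Gaussians $\langle b_i,\hat X_t\rangle/\sqrt\mu$, and let $R^2$ be the mean of their squares. Then $M\hat X_t/\eta$ has the law of $R^2H_a\hat X_t+R\sqrt{\mu/B}\,b$, where $b$ is an independent centered Gaussian with covariance at most $H_a$.

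Put $\upsilon=6A\sqrt{\lambda\mu}/(\epsilon B)\le6/1600$. Since $|H_a\hat X_t|\le\sqrt{\lambda\mu}$,

$$\frac{6A}\epsilon W\le\upsilon B|R^2-1|+\upsilon R\sqrt{B/\lambda}\,|b| .$$

Condition (4) implies $\upsilon^2B\ge\operatorname{tr}H_a/\lambda\ge1$. We use two standard bounds:

- $\mathbb Ee^{l|b|}\le\exp(l\sqrt{\operatorname{tr}H_a}+l^2\lambda/2)$ for $l\ge0$.
- $\mathbb Ee^{lB|R^2-1|}\le2e^{2l^2B}$ for $0\le l\le1/4$.

Together with $R+R^2/2\le3/2+|R^2-1|$, they give

$$\mathbb Ee^{6AW/\epsilon}\le e^{3\upsilon^2B/2}\,\mathbb Ee^{2\upsilon B|R^2-1|}\le e^{11\upsilon^2B}\le e^{A\mu/4}. \tag{10}$$

The same calculation with $2\upsilon$ bounds $\mathbb Ee^{12AW/\epsilon}$ uniformly.

**Step 3: contraction.** Suppose $U_t>\delta/r$, and let $\kappa=|X_t|/U_t$. By (9),

$$(U_{t+1}/U_t)^\alpha\le\exp\Big(-\frac{A\mu\kappa}3-\frac{\alpha\epsilon(1-\kappa)}2+\frac{6A\kappa}\epsilon W+CrY\Big).$$

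Without the last term, Jensen's inequality and (10) bound the expectation by $e^{-A\lambda_{\min}(H_a)/12}<1$ for small $\eta$. By Cauchy–Schwarz, the last term changes the expectation by an amount that tends to zero with $r$.

If $U_t\le\delta/r$, then (9) gives $U_{t+1}^\alpha\le(\delta/r)^\alpha e^{6AW/\epsilon+CrY}$. This proves (6). □

### A.5. Local steps

**Step 1: growth in one round.** For any numbers $y_{ij}\ge0$,

$$\frac1s\sum_{i=1}^s\prod_{j=1}^K\max(1,y_{ij}-1)\le\exp\Big(\sum_{i,j}y_{ij}/\omega_{K,s}\Big). \tag{11}$$

To see this, call the products $\Pi_i$. The left side is at most $\prod_i(1+(\Pi_i-1)/s)$. Suppose that $l\ge1$ of the numbers for client $i$ exceed $2$, and that these have mean $y$. Then $\Pi_i\le(y-1)^l$. The function $F(t)=\log(1+(e^t-1)/s)$ is increasing and convex, with $F(0)=0$. Thus

$$F(\log\Pi_i)\le\frac lKF\big(K\log(y-1)\big)\le\frac{ly}{\omega_{K,s}},$$

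which proves (11).

**Step 2: contraction.** Modify $\varphi$ outside $B_r$ so that $\|J-J_a\|\le Cr$ everywhere. A local step then maps $X=x-a$ to $X-MX+O(\eta Y(r|X|+\delta))$.

Put $U_t=\max(|x_t-a|,\delta/r)$, and let $M_{ij}$ be the matrix of step $j$ of client $i$. By (5) and (11),

$$U_{t+1}/U_t\le\exp\Big(\sum_{i,j}\operatorname{tr}M_{ij}/\omega_{K,s}+C\eta rY\Big).$$

Since $A\lambda/(B\omega_{K,s})<1/2$, the $\alpha$-th power of this ratio is at most $e^{c'Y}$ with $c'<1/2$. If $Y\le Y_0$ and $|X|>\delta/r$ for $X=x_t-a$, then

$$|x_{t+1}-a|/|X|\le1-\frac1s\sum_{i,j}\langle\hat X,M_{ij}\hat X\rangle+C\eta rY_0+O(\eta^2).$$

As in Lemma 2, inequality (6) holds for $|x_t-a|$. Therefore

$$\sum_{t<T}\mathbb EU_t^\alpha\le C\big(|x_0-a|^\alpha+T(\delta/r)^\alpha\big).$$

**Step 3: removing the modification.** The modified and original processes agree until some local iterate leaves $B_r$. In round $t$, all local iterates lie within $U_t(1+C\eta Y)^K$ of $a$. The conditional probability that one leaves $B_r$ is thus at most

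$$C\exp\Big(-\frac{(r/U_t)^{1/K}-1}{C\eta}\Big)\le C(C'U_t/r)^\alpha .$$

Summing over $t\le\delta^{-A_1/\eta}$ completes the proof of Proposition 1. □

## B. Amplification

Write $S=|\varphi(x)|+\delta$. All iterates in this section lie in a fixed bounded set or on the torus.

A batch is *quiet* if all its samples have norm at most one. This has probability bounded below, and gives $|\Delta|\le CS$.

A batch is a *kick with parameter* $(\bar u,\bar\xi)$ if its first sample is within distance one of $\sqrt{B/\eta}\,(\bar u,\bar\xi)$ and the others have norm at most one. For bounded parameters, this has probability at least

$$\exp\Big(-\frac{B(|\bar u|^2+\bar\xi^2)}{2\eta}-\frac C{\sqrt\eta}\Big). \tag{12}$$

By (1), a kick gives $\eta\Delta=\ell+O(\sqrt\eta S)$, where

$$\ell=-\big(\langle\bar u,\varphi\rangle-\delta\bar\xi\big)J^\top\bar u .$$

Given a small $\iota>0$, a state is *at rest* if $|p|\le\iota S$.

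**Lemma 4.** *The following hold for small $\eta$.*

1. *From a state with $|p|\le C$, at most $C'\log(1/\delta)$ quiet rounds reach rest. They move $x$ by at most $C''|p|$, where $C''$ depends only on $\epsilon$.*
2. *From rest, apply a kick with bounded parameter and with $|\ell|/S$ bounded below. After a sufficiently large fixed number $L$ of quiet rounds, $x$ has moved by $\ell$ up to an error $2\iota S/\epsilon$, and $|p|\le\iota S$. Here $S$ is its value before the kick.*

*Proof.* Both (2) and (3) satisfy

$$|p_{t+1}|\le(1-\epsilon)|p_t|+\eta|\Delta_t|,\qquad|x_{t+1}-x_t|\le|p_t|+\eta|\Delta_t| .$$

Away from rest, a quiet round therefore contracts $|p|$ by the factor $1-\epsilon/2$ and moves $x$ by at most $2|p|$. Since $S\ge\delta$, part 1 follows.

In part 2, the quiet updates contribute $o(S)$, and the final $|p|$ is at most $C(1-\epsilon)^LS+o(S)$. For (2), the displacement is then read off from $x=z-p$.

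For (3), the kick makes $\bar v$ at least of order $S^2/\eta^2$. During the $L$ quiet rounds, the gate therefore stays within $o(1)$ of its value $\gamma$ in the kick round. The total weight on the kick is $1-(1-\gamma)^{L+1}+o(1)$ in each coordinate. The old momentum moves $x$ by at most $|p|/\epsilon$. □

With local steps, every state is at rest. Part 2 then holds with $L=0$: place the kick in the last step of one client, multiply its parameter by $\sqrt s$, and keep all other batches quiet.

**Proposition 2.** *Fix $\vartheta>0$, then take $\iota$ and $\rho$ sufficiently small, in that order. Suppose the state is at rest with $S\le\rho$, at a point where $\lambda(x)=\lambda'$ is bounded below. With conditional probability at least $\delta^{(c_++\vartheta)B/(\eta\lambda')}$, the process reaches a state at rest with $S>\rho$ within $C\log(1/\delta)$ rounds.*

*Proof.* Let $e$ be a top unit eigenvector of $JJ^\top$ at the starting point. The value of $S$ will grow geometrically, so the iterates remain within $O(\rho)$ of that point. Taking $\rho$ small makes all errors from linearizing $\varphi$ at most $\iota S$.

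**Step 1: alignment.** Use the parameter

$$(A'e,0)\pm\frac{(\varphi,-\delta)}{\sqrt{|\varphi|^2+\delta^2}} .$$

Choose the sign so that $\varrho=\langle\bar u,\varphi\rangle-\delta\bar\xi$ satisfies $|\varrho|\ge S/2$. By Lemma 4, the new residual is $-\varrho A'\lambda'e+O(|\varrho|)$, with a constant independent of $A'$. For a large fixed $A'$, the new state is at rest and satisfies

$$|\varphi-\langle e,\varphi\rangle e|\le|\langle e,\varphi\rangle|,\qquad\delta\le\iota|\langle e,\varphi\rangle| . \tag{13}$$

This step has probability at least $e^{-C/\eta}$.

**Step 2: growth.** Use the parameter $(\sqrt{(\omega+1)/\lambda'}\,e,0)$. The residual becomes

$$\varphi-(\omega+1)\langle e,\varphi\rangle e+O(\iota|\langle e,\varphi\rangle|).$$

Thus $|\langle e,\varphi\rangle|$ grows by the factor $\omega+O(\iota)$, and both rest and (13) are preserved. After at most $\log(1/\delta)/\log(\omega-C\iota)$ repetitions, $S>\rho$. Multiplying the bounds (12) and using $(\omega+1)/\log\omega=\omega$ proves the claim with $c_+=\omega/2$.

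For local steps, fix $y>2$ nearly attaining $\omega_{K,s}$. Give one client $K$ consecutive kicks with parameter $(\sqrt{y/\lambda'}\,e,0)$, and keep the others quiet. Since $K$ is even, the server's $\langle e,\varphi\rangle$ is multiplied by $1+((y-1)^K-1)/s+O(\iota)$. The probability is at least $\exp(-KyB/(2\eta\lambda')-C/\sqrt\eta)$. The same count gives $c_+=\omega_{K,s}/2$. □

## C. Proofs of the Theorems

### C.1. Proof of Theorems 1–3

*Proof.* Proposition 1, with $B_r\subset D$, gives the lower bounds for $\tau$ and hence for $\mathbb E\tau$.

For the upper bounds, consider any time before $\tau$. Then $|p_t|\le|x_t-x_{t-1}|/\epsilon\le\operatorname{diam}(D)/\epsilon$. Bring the state to rest by Lemma 4, which has probability at least $\delta^C$. If $x$ has left $D$ at any stage, we are done.

If $S\le\rho$, compactness gives $\lambda(x)\ge\lambda_D-o(1)$ as $\rho\to0$. Proposition 2 then raises $S$ above $\rho$. So we may assume $|\varphi(x)|\ge\rho/2$.

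Let $e$ be a top unit eigenvector of $JJ^\top$ at $x$. Kick with parameter $(A'(e\pm\hat\varphi/2),0)$, choosing the sign of $\langle e,\varphi\rangle$. Then

$$|\ell|\ge A'^2|\varphi|\sqrt{\lambda(x)}/4 .$$

By Assumption 2 and Lemma 4, a large fixed $A'$ takes $x$ out of $D$. This has probability at least $e^{-C/\eta}$.

Hence, for every $\vartheta>0$, each block of $C\log(1/\delta)$ rounds contains an exit with conditional probability at least $\delta^{(c_++\vartheta)B/(\eta\lambda_D)}$. This bounds $\mathbb E\tau$, and Markov's inequality bounds $\tau$. None of the estimates for (2) depends on the gate rule. □

### C.2. Proof of Theorem 4

*Proof.* The set $\mathcal Z$ is finite on the torus, and we may take $r$ small. Fix a zero $a$ attaining $\lambda_*$, satisfying (4) in the case of FedAdamom. Choose $0<A_2<A_1<c_-B/\lambda_*$ such that $A_2>c_+B/\lambda(a')$ for every $a'\in\mathcal Z\setminus\mathcal Z_*$.

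Call the set of states with $|x-a|+|p|\le c(r)$ the *trap*. Call a round *bad* if $\operatorname{dist}(x_t,\mathcal Z_*)>r$ and $|p_t|\le r/(2C'')$. On the torus, $\mathbb E|p_t|\le C\eta$. It therefore suffices to show that the fraction of bad rounds vanishes.

**Step 1: reaching the trap.** From a bad round, come to rest. This moves $x$ by at most $r/2$. If $S\le\rho$, with $\rho$ small, then $x$ is close to a zero outside $\mathcal Z_*$, and we apply Proposition 2. In either case we obtain a state at rest with $|\varphi|\ge\rho/2$.

Split $\varphi=\varphi_\parallel+\varphi_\perp$ along the range of $J$ and its orthogonal complement. We construct a kick with bounded parameter whose displacement $\ell$ lies in $a-x+\mathbb Z^d$, with $|\ell|\ge1$.

- If $|\varphi_\perp|\ge\rho/4$, choose any bounded representative $\ell$ of this kind. Take $\bar u=-(J^+)^\top\ell+l\varphi_\perp$, with $l$ determined by $\langle\bar u,\varphi\rangle=1$.
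- Otherwise $|J^+\varphi|$ is bounded below. Choose a bounded representative with $\langle\ell,J^+\varphi\rangle\le-1$. Take $\bar u=-l(J^+)^\top\ell$, where $l^2\langle\ell,J^+\varphi\rangle=-1$.

In both cases $\bar\xi=0$ and $-\langle\bar u,\varphi\rangle J^\top\bar u=\ell$. For small $\iota$, Lemma 4 places the state in the trap.

Thus, from any bad round, the trap is reached within $L_0=C\log(1/\delta)$ rounds with conditional probability at least $P_0=\delta^{A_2/\eta}$.

**Step 2: counting rounds.** By Proposition 1, a process in the trap stays in $B_r$ for $T_1=\lfloor\delta^{-A_1/\eta}\rfloor$ rounds with conditional probability at least $1/2$.

Begin a trial at the first bad round after the previous trial. If the trap is not reached within $L_0$ rounds, end the trial. Otherwise, continue it until $x$ leaves $B_r$ or $T_1$ further rounds have passed.

Each trial contains at most $L_0+1$ bad rounds. Its length is at most $L_0+T_1+1$, and its conditional expected length is at least $P_0T_1/2$. The expected number of trials begun before $T$ is therefore at most $2(T+L_0+T_1+1)/(P_0T_1)$. Every bad round belongs to a trial, so the limiting fraction of bad rounds is at most

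$$\frac{2(L_0+1)}{P_0T_1}\le C\log(1/\delta)\,\delta^{(A_1-A_2)/\eta}\longrightarrow0 . \qquad\square$$
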